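# FAST SOLUTION OF RANDOMLY PERTURBED FIXED POINT PROBLEMS IN AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a map of $\mathbb R^n$ that is nonexpansive in an arbitrary norm, and let $b$ be uniformly distributed in a ball of radius $\sigma$. We prove that, outside an event of probability $\delta$, any solution of $x=Tx+b$ of norm at most $R$ is unique and has condition number $O(n^4R/(\sigma\delta))$. No smoothness and no contraction factor enter this bound. The averaged Picard iteration then computes that solution with polynomially many steps per digit. Under the same conditions, and in suitably normalized coordinates, a randomized Newton method reaches accuracy $\varepsilon$ with $(2+\theta)\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations of $T$, plus a term that is polynomial in $nR/(\sigma\delta)$ for each fixed $\theta>0$. The constant $2$ is optimal. As an application, averaged value iteration has polynomial smoothed complexity on stochastic games whose relative values are polynomially bounded, whatever the discount factor.

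## RESUMEN

Sea $T$ una aplicación de $\mathbb R^n$ no expansiva en una norma arbitraria, y sea $b$ uniforme en una bola de radio $\sigma$. Se demuestra que, salvo un suceso de probabilidad $\delta$, toda solución de $x=Tx+b$ de norma a lo sumo $R$ es única y tiene número de condición $O(n^4R/(\sigma\delta))$. La iteración de Picard promediada la calcula entonces con un número polinomial de pasos por dígito. Bajo las mismas condiciones, y en coordenadas normalizadas, un método de Newton aleatorizado alcanza la precisión $\varepsilon$ con $(2+\theta)\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluaciones, más un término polinomial en $nR/(\sigma\delta)$ para cada $\theta>0$ fijo. La constante $2$ es óptima. Se da una aplicación a juegos estocásticos con valores relativos acotados.

## 1. INTRODUCTION

The discrete equations of optimal control and of two-player games are fixed point problems for an operator $T$ with Lipschitz constant $1-\rho$. The operator is seldom differentiable, the relevant norm is seldom Euclidean, and $\rho$ may be extremely small. González and Tidball [13] studied how to solve such problems quickly without using any further structure. They stabilized Newton's method by monitoring the residual, and obtained quadratic convergence for smooth operators and finite termination for polyhedral ones. They also built a contraction on which their method converges only linearly. Yet their randomly generated games, with $\rho=10^{-9}$, were solved in five or six iterations. This contrast raises a question: how much of the difficulty of the general problem survives a small random change of the data?

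In the worst case, the known fast algorithms depend on the norm. Polynomial time algorithms exist for the Euclidean norm [17] and, more recently, for fixed $\ell_p$ norms with $p<\infty$ (see [9], [20]). For the maximum norm, polynomially many evaluations suffice (see [6], [16]), but the best running time we know of is quasipolynomial [26]. Superlinear convergence for nonsmooth equations is usually obtained by assuming semismoothness (see [5], [21]).

We adopt the smoothed analysis of Spielman and Teng [27], and perturb only the constant term of the equation. In the Euclidean norm $I-T$ is monotone, and Mignot's differentiability theorem gives a finite but unquantified local error bound for almost every perturbation (see [23]). For ergodic turn-based stochastic games, generic uniqueness of the relative values is proved in [1]. Polynomial smoothed bounds are known for matrix games with a perturbed matrix [3] and for deterministic games on graphs (see [4], [18], [19]). With stochastic transitions, Howard's method can remain exponentially slow after perturbation [7].

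The results of this paper are as follows. The perturbation has size $\sigma$, the probability of exception is $\delta$, and the positive statements concern solutions of norm at most $R$.

The principal result, Theorem 3.1, holds for every norm and every nonexpansive operator. It replaces the constant $1/\rho$, which relates the error to the residual, by $O(n^4R/(\sigma\delta))$ for errors up to $R$. To our knowledge, no polynomial bound of this kind was known for general norms, or even for general operators in the maximum norm. It follows that an elementary iteration, which does not use the norm, converges linearly at a polynomial rate.

We then give a stabilized Newton method that converges superlinearly after polynomially many evaluations, with no regularity hypothesis on $T$. It solves polyhedral problems exactly, at an additional cost that is sublogarithmic in the number of pieces. Examples show that its leading term, and the factor $R/(\sigma\delta)$ in the error bound, are optimal.

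Finally, we apply the error bound to stochastic games. All bounds concern the perturbed problem, so they give no worst case polynomial algorithm.

## 2. PROBLEM DESCRIPTION

### 2.1 Data of the Problem.

Let $\|\cdot\|$ be any norm on $\mathbb R^n$. We write $B$ for its closed unit ball, and $B(x,r)=x+rB$. Let $T:\mathbb R^n\to\mathbb R^n$ satisfy

$$\|Tx-T\hat x\|\le(1-\rho)\|x-\hat x\|\qquad\forall\,x,\hat x, \tag{1}$$

with $0\le\rho<1$. The value $\rho=0$ is allowed. Put $F=I-T$.

Let $Q$ be a convex body that contains a ball of radius $\sigma$, and let $b$ be uniformly distributed in $Q$.

**Problem P($b$):**

$$\boxed{\textit{Compute }\bar x\in\mathbb R^n\textit{ with }T\bar x+b=\bar x,\textit{ that is, }F(\bar x)=b.}$$

We fix a radius $R>0$. A statement holds **with risk $\delta$** if the event "P($b$) has a solution $\bar x$ with $\|\bar x\|\le R$, and the statement fails" has probability at most $\delta$.

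When such a solution always exists, this means that the statement holds with probability at least $1-\delta$. For example, take an $\ell_p$-nonexpansive map of $[0,1]^n$ into itself and extend it by truncating the coordinates of its argument. With $Q=\sigma B$, one can then use $R=n+\sigma$.

We work in exact real arithmetic and count evaluations of $T$. The letter $C$ denotes absolute constants. Rademacher's theorem and the area formula for Lipschitz maps [11] are used freely.

### 2.2 The Condition Number.

Let $K(\bar x)$ be the least constant such that

$$\min\{\|x-\bar x\|,R\}\le K(\bar x)\,\|F(x)-F(\bar x)\|\qquad\forall\,x\in\mathbb R^n, \tag{2}$$

and put $K(\bar x)=\infty$ if there is none. A solution with $K(\bar x)<\infty$ is the only solution. From (1) we get $K\le1/\rho$, which is the estimate used in [13].

### 2.3 Computation by Averaging.

We use the Krasnoselskii–Mann iteration.

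**Algorithm AV**

Step 1: choose $x^0$ and set $k=0$.

Step 2: set $x^{k+1}=\frac12(x^k+Tx^k+b)$, increase $k$, and repeat Step 2.

For this iteration, applied to a nonexpansive map of a convex set of diameter $\Delta$ into itself, the residual after $k$ steps is at most $2\Delta/\sqrt{\pi k}$ in every norm [8]. If $\bar x$ is a solution and $D=\|x^0-\bar x\|$, the ball $B(\bar x,D)$ is invariant. Hence

$$\|F(x^k)-b\|\le 3D/\sqrt k. \tag{3}$$

**Proposition 2.1:** *Let $\bar x$ be a solution with $K(\bar x)\le t$ and $\|x^0-\bar x\|\le R$. Then the error of AV never increases, and it is at least halved every $\lceil36t^2\rceil$ steps.*

*Proof.* The first assertion follows from (1). The second follows from (2) and (3). ∎

**Remark 2.1:** If $t$ is known, $\lceil16t\rceil$ steps suffice with Halpern's iteration $x^k=a_kx^0+(1-a_k)(Tx^{k-1}+b)$, where $a_k=2/(k+2)$ (see [24]). Indeed, $d_k=\|x^k-x^{k-1}\|$ satisfies

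$$d_{k+1}\le2D(a_k-a_{k+1})+(1-a_{k+1})d_k.$$

Induction gives $d_k\le4D/(k+2)$, so the residual at $x^k$ is at most $d_{k+1}+2Da_{k+1}\le8D/(k+3)$. One restarts after each halving.

## 3. AN ERROR BOUND VALID IN EVERY NORM

### 3.0 Statement and Preliminary Discussion.

**Theorem 3.1:** *Let $C_0=3\cdot10^5$. For every norm, every $T$ satisfying* (1) *and every $t>0$,*

$$\mathbb P\big(\text{P}(b)\text{ has a solution }\bar x\text{ with }\|\bar x\|\le R\text{ and }K(\bar x)>t\big)\le C_0\,\frac{n^4R}{\sigma t}. \tag{4}$$

Together with Section 2.3, this gives the following.

**Corollary 3.1:** *Put $t=C_0n^4R/(\sigma\delta)$. With risk $\delta$, the solution is unique and, for every $\varepsilon<R$, Algorithm AV started at $0$ is within $\varepsilon$ of it after $\lceil36t^2\rceil\lceil\log_2(R/\varepsilon)\rceil$ steps. The restarted Halpern iteration needs at most $\lceil16t\rceil\lceil\log_2(R/\varepsilon)\rceil$ steps.*

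The proof studies the resolvent $S=\tau(F+\tau I)^{-1}$ for small $\tau$. A volume computation shows that its derivative is small on average. This use of the area formula is familiar for monotone operators [2]. Here $F$ need not be monotone for any inner product, and Lemma 3.1 supplies the missing inequality.

The other difficulty is that (2) concerns every $x$. In high dimension, the directions along which it fails may form an exponentially small set, which an average does not detect. We show that each failure forces a whole ball of exceptional points, whose boundary passes very near the point considered. Lemma 3.2 then bounds the measure of the failures.

### 3.1 A Determinant Inequality.

**Lemma 3.1:** *Let $A$ be a real matrix with $\|I-A\|\le1$. Let $\tau,\Lambda>0$ and $X=A+\tau I$. Then*

$$\|X^{-1}\|\det X\le\frac5\Lambda\det(X+\Lambda I).$$

*Proof.* The eigenvalues of $X$ have positive real part, so $\det(X+sI)$ is positive and increasing for $s\ge0$. Also $\|e^{-sX}\|\le e^{-s}e^{s\|I-A\|}\le1$ for $s\ge0$. Put $a=1/\|X^{-1}\|$. The claim is clear if $a\ge\Lambda/5$, so assume $a<\Lambda/5$.

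Choose $u$ with $\|u\|=1$ and $\|Xu\|=a$, and a linear form $\ell$ of norm one with $\ell(u)=1$. Adding a small positive definite form to $\ell^2$, we obtain a positive definite quadratic form $\varphi$ with

$$\ell(v)^2\le\varphi(v)\le2\|v\|^2.$$

Define a Euclidean norm by

$$|v|_*^2=\int_0^\infty2ae^{-2as}\,\varphi(e^{-sX}v)\,ds.$$

Then $|Xu|_*\le\sqrt2\,a$. Since $\|e^{-sX}u-u\|\le as$, Jensen's inequality gives

$$|u|_*\ge\int_0^\infty2ae^{-2as}\,\ell(e^{-sX}u)\,ds\ge\int_0^\infty2ae^{-2as}(1-as)\,ds=\tfrac12.$$

Hence $Y=X+aI$ satisfies $|Yu|_*\le4a|u|_*$.

Integration by parts gives

$$2\langle Xv,v\rangle_*=-\int_0^\infty2ae^{-2as}\frac d{ds}\varphi(e^{-sX}v)\,ds=2a\varphi(v)-2a|v|_*^2.$$

Thus $\langle Yv,v\rangle_*\ge0$. With $\lambda=\Lambda-a$, it follows that

$$|(Y+\lambda I)v|_*^2\ge|Yv|_*^2+\lambda^2|v|_*^2.$$

In the norm $|\cdot|_*$, all singular values of $Y(Y+\lambda I)^{-1}$ are therefore at most $1$. Testing on $(Y+\lambda I)u$ shows that the least one is at most $4a/\lambda\le5a/\Lambda$. Consequently

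$$\det X\le\det Y\le\frac{5a}\Lambda\det(X+\Lambda I).\qquad∎$$

### 3.2 Dilation of a Union of Balls.

The next lemma is of a classical type (compare [22]).

**Lemma 3.2:** *If each member of a family of open balls is dilated about its own center by a factor $\lambda\ge1$, the volume of the union is multiplied by at most $\lambda^n$.*

*Proof.* By Lindelöf's theorem and continuity of the measure, it suffices to treat finitely many balls, with centers $c_i$ and radii $r_i$. Assign each point $y$ of the dilated union to the least index that minimizes $\|y-c_i\|-\lambda r_i$. This partitions the dilated union into sets $V_i$, and $V_i$ lies in the $i$-th dilated ball.

Moving $y\in V_i$ a distance $s$ towards $c_i$ lowers the $i$-th quantity by exactly $s$, and each of the others by at most $s$. The point therefore remains in $V_i$. So the sets $c_i+\lambda^{-1}(V_i-c_i)$ are disjoint, and they lie in the original union. ∎

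### 3.3 Proof of Theorem 3.1.

Adding a constant to $T$ and translating $Q$, we may assume $\sigma B\subset Q$. Put

$$\tau=\frac{8n}t,\qquad\beta=\frac1{8n},\qquad\kappa=\frac1{16n^2}.$$

We may assume that the right side of (4) is less than $1$. Then

$$5n\tau R\le\sigma/n. \tag{5}$$

#### 3.3.1 *The resolvent.*

The equation $F(x)+\tau x=y$ reads $x=(Tx+y)/(1+\tau)$, so it has a unique solution $x=Jy$. By (1), $J$ is a bi-Lipschitz bijection and $S=\tau J$ is nonexpansive. Moreover,

$$F(Jy)=y-Sy. \tag{6}$$

For almost every $y$, the derivative $A=F'(Jy)$ exists, and

$$S'(y)=\tau(A+\tau I)^{-1},\qquad I-S'(y)=A(A+\tau I)^{-1}.$$

The eigenvalues of $A$ have nonnegative real part, so $|\det(I-S')|\le1$. By the area formula, **the map $I-S$ does not increase volume**.

Define

$$\Omega_0=\{y:\ F(Jy)\in Q,\ \|Jy\|\le R\},\qquad\Omega=\{y\in(1+\tfrac1n)Q:\ \|Jy\|<4R\}.$$

Let $g=\|S'\|$ on $\Omega$, with the value $1$ where $S'$ does not exist, and let $g=0$ outside $\Omega$. Along any segment contained in $\Omega$, the variation of $S$ is at most the integral of $g$.

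Take $\Lambda=\sigma/(4nR)$. The injective map $F+(\tau+\Lambda)I$ sends $Jy$ to $y+\Lambda Jy$. It therefore sends $J\Omega$ into $(1+\frac2n)Q$. By Lemma 3.1 and two changes of variables,

$$
\begin{aligned}
\int g&=\int_{J\Omega}\tau\,\|(F'+\tau I)^{-1}\|\det(F'+\tau I)\,dx\\
&\le\frac{5\tau}\Lambda\int_{J\Omega}\det\big(F'+(\tau+\Lambda)I\big)\,dx\\
&\le\frac{5\tau}\Lambda\,e^2\operatorname{vol}Q\ \le\ 150\,\frac{n\tau R}\sigma\operatorname{vol}Q.
\end{aligned}\tag{7}
$$

#### 3.3.2 *A Lipschitz estimate outside a small set.*

We use a directional form of the usual maximal function argument (see [14]). Call a unit vector $u$ *steep at $y$* if

$$\sup_{r>0}\frac1r\int_0^rg(y+su)\,ds>\kappa.$$

Fix $u$. The one-sided Hardy–Littlewood inequality, applied on each line parallel to $u$, shows that the points at which $u$ is steep have volume at most $\kappa^{-1}\int g$.

Now let $u$ be the direction of a uniform random point of $B$. Let $E$ be the set of points at which $u$ is steep with probability at least $1/4$. Fubini's theorem gives

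$$\operatorname{vol}E\le\frac4\kappa\int g. \tag{8}$$

We claim that

$$y\in\Omega_0\setminus E,\quad w\notin E,\quad\|w-y\|\le2\tau R\quad\Longrightarrow\quad\|Sw-Sy\|\le\beta\|w-y\|. \tag{9}$$

Put $d=\|w-y\|>0$. The balls $B(y,nd)$ and $B(w,nd)$ both contain the ball of radius $nd-d/2$ about the midpoint of $y$ and $w$. Its relative volume is $(1-\frac1{2n})^n\ge\frac12$. In each of the two balls, the points whose direction from the center is steep have relative volume less than $1/4$. Hence some common point $v$ is reached from both $y$ and $w$ along directions that are not steep.

The segments $[y,v]$ and $[w,v]$ lie within $4n\tau R$ of $y$, and $y\in Q+\tau RB$. By (5), they lie in $(1+\frac1n)Q$.

At their initial points we have $\|J\|\le3R$. Up to the first point at which $\|J\|=4R$, the map $S$ varies by at most $\kappa nd<\tau R$, so $J$ varies by less than $R$. There is therefore no such point, and both segments lie in $\Omega$. Thus $\|Sw-Sy\|\le2\kappa nd=\beta d$, which proves (9).

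#### 3.3.3 *Passage from most points to all points.*

Let $Z$ be the set of $y\in\Omega_0\setminus E$ for which some $y'$ satisfies

$$0<h:=\|y'-y\|\le\tau R,\qquad\|Sy'-Sy\|>(1-\beta)h.$$

Take such a pair, and let $w\in B(y',(1-3\beta)h)$. Then $\|w-y\|\le2h$. Since $S$ is nonexpansive,

$$\|Sw-Sy\|>(1-\beta)h-(1-3\beta)h=2\beta h\ge\beta\|w-y\|.$$

By (9), $w\in E$. So the whole ball $B(y',(1-3\beta)h)$ lies in $E$.

The interior of this ball, dilated by $\lambda=(1-4\beta)^{-1}$, contains $y$. Since $\lambda^n\le2$, Lemma 3.2 shows that $Z$ lies in an open set of volume at most $2\operatorname{vol}E$. By (7) and (8),

$$\operatorname{vol}(E\cup Z)\le3\cdot64n^2\cdot150\,\frac{n\tau R}\sigma\operatorname{vol}Q\le C_0\frac{n^4R}{\sigma t}\operatorname{vol}Q. \tag{10}$$

#### 3.3.4 *End of the proof.*

Let $b\in Q$ lie outside $(I-S)(E\cup Z)$, and let $\bar x$ be a solution of P($b$) with $\|\bar x\|\le R$. By (6), $\bar x=Jy$ for some $y\in\Omega_0\setminus(E\cup Z)$.

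Take any $x=Jy'$ and put $h=\|y'-y\|$. Then

$$\|Sy'-Sy\|\le h-\beta\min\{h,\tau R\}.$$

For $h\le\tau R$, this holds because $y\notin Z$. For larger $h$, apply it at the point of $[y,y']$ at distance $\tau R$ from $y$, and use nonexpansiveness on the rest of the segment.

Using (6) and $h\ge\tau\|x-\bar x\|$, we conclude that

$$\|F(x)-F(\bar x)\|\ge h-\|Sy'-Sy\|\ge\beta\tau\min\{\|x-\bar x\|,R\}.$$

As $\beta\tau=1/t$, we have $K(\bar x)\le t$. Since $I-S$ does not increase volume, (10) gives (4). ∎

### 3.4 Gaussian Perturbations.

Suppose that a Euclidean norm satisfies $|x|_2\le\sqrt n\,\|x\|$, and that $b$ is a centered Gaussian vector with covariance $\sigma^2I$ for that Euclidean structure. Then $b$ is uniform in a Euclidean ball of random radius $\sigma\sqrt V$, where $V$ is chi-square with $n+2$ degrees of freedom.

That ball contains $\sigma'B$, where $\sigma'=\sigma\sqrt{V/n}$. From $\mathbb E(1/V)=1/n$ we get

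$$\mathbb E(1/\sigma')\le1/\sigma. \tag{11}$$

Conditioning on $V$ shows that Theorem 3.1 and Corollary 3.1 hold unchanged.

## 4. A STABILIZED NEWTON ALGORITHM AND ITS CONVERGENCE

### 4.1 Preliminaries.

Write $|\cdot|$ for the maximum norm and for the matrix norm that it induces. Let $U=[-1,1]^n$. In this section and in the Appendix, $b$ is uniform in $Q$, and we assume

$$|x|\le\|x\|\le n|x|,\qquad\sigma\le1\le R,\qquad\delta\le\tfrac12. \tag{12}$$

The first condition holds for all $\ell_p$ norms, and for any norm in the coordinates of an Auerbach basis. Put

$$M=\frac{nR}{\sigma\delta},\qquad\Gamma=\Big(\frac{6nR}\sigma\Big)^n,\qquad\mathcal U=\big[-\lceil R\rceil-1,\ \lceil R\rceil+1\big)^n.$$

**Lemma 4.1:** *For a Borel set $E\subset\mathcal U$, the probability that* P($b$) *has a solution in $E$ is at most $\Gamma\operatorname{vol}E/\operatorname{vol}\mathcal U$. In particular, given $\chi$ hyperplanes, the solution is at $|\cdot|$-distance greater than $d$ from all of them with risk $\chi nd\,\Gamma$.*

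*Proof.* We have $|\det F'|\le2^n$, so $\operatorname{vol}F(E)\le2^n\operatorname{vol}E$. Also $\operatorname{vol}Q\ge(2\sigma/n)^n$ and $\operatorname{vol}\mathcal U\le(6R)^n$. This proves the first assertion.

For the second, choose the coordinate with the largest absolute coefficient in the equation of a hyperplane. Each line in that direction meets the $d$-neighborhood of the hyperplane in an interval of length at most $2nd$. ∎

### 4.2 Algorithm SN. Definition and Properties.

As in [13], the residual decides whether a Newton point is accepted. Here the evaluation points are displaced at random, and each difference matrix is reused many times.

Fix $\theta\in(0,1]$, write $f=F-b$, and define

$$\alpha=\frac1{2+\theta/4},\qquad m=\Big\lceil\frac{12(n+4)}\theta\Big\rceil,$$

$$q_\nu=1+\lfloor(\nu+1)^\alpha\rfloor,\qquad s_0=1,\qquad s_{\nu+1}=s_\nu q_\nu^{-m}.$$

**Algorithm SN**

Step 0: run AV from $0$ until $|f|\le1$. Call the result $x^0$ and set $\nu=0$.

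Step 1: if $f(x^\nu)=0$, stop. Otherwise put $r_j=s_\nu q_\nu^{1-j}$ for $j\ge0$. Draw $w$ uniformly in $x^\nu+nr_0U$, and form the matrix $A$ with columns $(f(w+r_0e_i)-f(w))/r_0$. If $A$ is singular, go to Step 4.

Step 2: set $y^0=x^\nu$. For $j=0,\dots,m+1$, draw $w^j$ uniformly in $y^j+nr_jU$ and set $y^{j+1}=w^j-A^{-1}f(w^j)$.

Step 3: if $|f(y^{m+2})|\le s_{\nu+1}$, set $x^{\nu+1}=y^{m+2}$, increase $\nu$, and go to Step 1.

Step 4: run AV from $x^\nu$ and from $0$, alternating their steps, until one run reaches a point with $|f|\le s_{\nu+1}$. Call this point $x^{\nu+1}$, increase $\nu$, and go to Step 1.

The algorithm uses only values of $T$. It does not use $\|\cdot\|$, $\rho$, $R$, $\sigma$ or $\delta$. By (3), Steps 0 and 4 terminate whenever a solution exists. If $\rho>0$, then $\|x^\nu-\bar x\|\le ns_\nu/\rho$ for every $b$ and every outcome of the draws. If the algorithm stops, we continue the sequence $x^\nu$ as a constant.

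### 4.3 Superlinear Convergence.

**Theorem 4.1:** *Assume* (1) *and* (12). *There is a number $c(\theta)$, depending only on $\theta$, such that the following holds with risk $\delta$ over $b$ and the draws. For all $\varepsilon\le e^{-3}$, Algorithm SN produces an iterate with $\|x^\nu-\bar x\|\le\varepsilon$ after at most*

$$M^{c(\theta)}+(2+\theta)\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} \tag{13}$$

*evaluations of $T$.*

Put $t=4C_0n^4R/(\sigma\delta)$, $H=nt$ and $\nu_0=\lceil(3nH)^4\rceil$. Let $G$ be the event that P($b$) has a solution with $\|\bar x\|\le R$ and $K(\bar x)\le t$. By Theorem 3.1, $G$ holds with risk $\delta/4$. On $G$,

$$\min\{\|x-\bar x\|,1\}\le H|f(x)|\qquad\forall\,x. \tag{14}$$

The next lemma is proved in the Appendix.

**Lemma 4.2:** *On $G$, outside an event of probability $\delta/2$, the following holds for all $k\ge1$: at most $(mM)^Ck^{2\alpha}\log(k+1)$ of the iterations with $\nu_0\le\nu\le k$ reach Step 4.*

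*Proof of Theorem 4.1.* Assume $G$ and the conclusion of Lemma 4.2. The total risk is $3\delta/4$.

Steps 1–3 cost at most $n+m+4$ evaluations per iteration. By Proposition 2.1, applied to the runs from $0$, Step 0 and all executions of Step 4 with $\nu<\nu_0$ together cost at most $(mM)^C$.

For $\nu\ge\nu_0$ we have $Hs_\nu<1$, so (14) gives

$$\|x^\nu-\bar x\|\le Hs_\nu\le H(\nu!)^{-\alpha m}. \tag{15}$$

The run from $x^\nu$ in Step 4 then needs at most $\lceil\log_2(2Hq_\nu^m)\rceil$ halvings of the error. Thus $x^k$ is obtained after at most

$$N(k)=(n+m+4)k+(mM)^Ck^{2\alpha}\log^2(k+1)$$

evaluations.

Let $L=\log(1/\varepsilon)$ and

$$k=\Big\lceil\frac{(1+\theta/10)L}{\alpha m\log L}\Big\rceil.$$

The parameters satisfy $2\alpha<1$, $m\le61M/\theta$ and $(n+m+4)/(\alpha m)\le2+\theta/2$. Hence there is $c'=c'(\theta)$ such that, whenever $L\ge M^{c'}$,

$$k\ge\nu_0,\qquad\alpha mk(\log k-1)\ge L+\log H,\qquad N(k+2)\le(2+\theta)\frac L{\log L}. \tag{16}$$

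By (15) and $\log k!\ge k(\log k-1)$, we get $\|x^k-\bar x\|\le Hs_k\le\varepsilon$. For smaller $L$, use the index $k$ that corresponds to $L=M^{c'}$. Its cost is absorbed in the first term of (13). ∎

**Corollary 4.1:** *Let $\rho>0$, with the norm normalized as in* (12). *For almost every $b\in\mathbb R^n$, almost surely, the last iterate of SN available after $N$ evaluations has error at most $N^{-N/(2+2\theta)}$ for all large $N$.*

*Proof.* Take for $Q$ an arbitrarily large cube, and choose $R$ so that all the corresponding solutions lie in $RB$. Apply (13) with $\log(1/\varepsilon)=N\log N/(2+2\theta)$, and let $\delta\to0$. ∎

### 4.4 Exact Solution of Polyhedral Problems.

**Theorem 4.2:** *Assume* (1) *and* (12). *Suppose that $T$ is affine on each component of the complement of $\chi$ hyperplanes, where $\chi\ge21$. With risk $\delta$, Algorithm SN stops at the exact solution after at most*

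$$M^{c(\theta)}+(2+\theta)\frac{\log\chi}{\log\log\chi}$$

*evaluations, where $c(\theta)$ depends only on $\theta$.*

*Proof.* Put $d=\delta/(4n\chi\Gamma)$. By Lemma 4.1, with risk $\delta/4$, the map $f$ is affine on $\bar x+dU$. On $G$, its derivative there is invertible by (14).

Take $k$ as in the preceding proof, for $\varepsilon=d/(3n)$. In iteration $\nu=k+1$ we have $|x^\nu-\bar x|\le r_0\le s_k\le\varepsilon$. All points used in Step 1 therefore lie in $\bar x+dU$, and $A$ is the exact derivative. Inductively, each $w^j$ lies in the same cube and $y^{j+1}=\bar x$. Thus $x^{k+2}=\bar x$.

The bound follows from (16), since $\log(1/\varepsilon)=\log\chi+O(n\log M)$. ∎

**Remark 4.1:** A polyhedral operator in the sense of [13], with $p$ affine pieces, needs at most $p^2$ hyperplanes, because any two distinct pieces agree only inside a hyperplane.

## 5. NEGATIVE EXAMPLES

### 5.1 The Factor $R/(\sigma t)$ Cannot Be Improved.

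Use the maximum norm. Let $T$ be the coordinatewise projection onto $[-R/2,R/2]^n$, and let $Q=\sigma B$ with $\sigma\le R/2$. Almost surely the solution is $\bar x_i=b_i+\frac R2\operatorname{sign}b_i$.

Replacing its $i$-th coordinate by $0$ gives a point with error at least $R/2$ and residual $|b_i|$. So $K(\bar x)\ge R/(2\min_i|b_i|)$, and

$$\mathbb P(K(\bar x)>t)\ge\tfrac12\min\Big\{1,\frac{nR}{2\sigma t}\Big\}.$$

The best power of $n$ in (4) therefore lies between $1$ and $4$.

### 5.2 The Constant 2 Cannot Be Improved.

We now allow any randomized algorithm that knows $b$. Each evaluation returns the germ of $T$ at the chosen point, which includes all its derivatives and generalized derivatives.

**Theorem 5.1:** *Let $\theta\in(0,1)$, let $\varepsilon$ be sufficiently small in terms of $\theta$, and put $L=\log(1/\varepsilon)$. Let $b$ be uniform in $[0,1]$. For every algorithm that makes at most $N\le(2-\theta)L/\log L$ evaluations, there is a piecewise affine $T:\mathbb R\to\mathbb R$ such that:*

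- *$T$ has Lipschitz constant at most $1/2$ and at most $1/\varepsilon$ breakpoints;*
- *the solution $\bar x$ always lies in $[0,1]$;*
- *the output is within $\varepsilon$ of $\bar x$ with probability at most $\theta$.*

*Proof.* We construct a random $T$. Averaging over it then yields a fixed one.

**Definition of the operator.** Put $p=\theta^2/131$, $d=\lceil(2-\theta/2)L/\log L\rceil$ and $a=\sqrt{p/d}$. Choose an even integer $q$ between $1/(ap^2)$ and $2/(ap^2)$. Since $d\log q=(1-\theta/4+o(1))L$, we have $\varepsilon\le pq^{-d}$ for small $\varepsilon$.

The intervals of level $k$ are the open intervals of the grid of mesh $q^{-k}$ in $[0,1]$. To each interval $I$ attach the function $\psi_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$ and an independent variable $\xi_I$, uniform in $[-a,a]$.

Start with $F_0(x)=x$. Given $F_k$, which is affine on each interval of level $k$, call such an interval *active* if $|F_k'-1|\le1/4$ on it. Set

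$$F_{k+1}=F_k+\sum_{I\text{ active, of level }k}\xi_I\psi_I,\qquad F=F_d,\qquad Tx=x-F(x).$$

All the slopes differ from $1$ by at most $1/4+a\le1/2$. There are at most $q^d+1\le1/\varepsilon$ breakpoints, and $F$ maps $[0,1]$ onto itself. Given $F$, the solution has density at most $3/2$.

Let $I_k$ be the interval of level $k$ that contains $\bar x$. For fixed $\xi$, the slopes $F_k'$ form a martingale under Lebesgue measure, with increments at most $a$. If some $I_k$ is inactive, then $|F'(\bar x)-1|>1/4$. By Chebyshev's inequality, this has probability at most $\frac32\cdot16da^2=24p$.

**Effect of an algorithm.** Count the output as one more query. Let $\tau_k$ be the index of the first query in $\overline{I_k}$, or $\infty$ if there is none. The sequence $\tau_k$ is nondecreasing. Call $k<d$ a *tie* if $\tau_k=\tau_{k+1}<\infty$.

Since $F=F_k$ on the grid of level $k$, the interval $I_k$ is determined by $b$ and the variables of lower levels. Condition on these, on the random choices of the algorithm, and on all remaining variables except $\xi_{I_k}$. Answers outside $\overline{I_k}$ do not depend on $\xi_{I_k}$. So the first query $w$ in $\overline{I_k}$, if there is one, is now determined.

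If $I_k$ is active, a tie requires

$$|F_k(w)+\xi_{I_k}\psi_{I_k}(w)-b|\le\tfrac32q^{-k-1}.$$

When $\psi_{I_k}(w)\ge pq^{-k}$, this has probability at most $3/(2apq)\le2p$. A tie with $\psi_{I_k}(w)<pq^{-k}$ places $\bar x$ within $2pq^{-k}$ of the grid of level $k$, which has probability at most $6p$. Including the inactive case, each $k$ is a tie with probability at most $32p$.

Outside an event of probability $3p$, every point within $\varepsilon$ of $\bar x$ lies in $I_d$. Success then implies $\tau_d\le N+1$, and so there are at least $d-N\ge\theta d/4$ ties. By Markov's inequality, the probability of success is at most $3p+128p/\theta\le\theta$. ∎

Thus the leading constants of both Theorem 4.1 and Theorem 4.2 are optimal.

## 6. AN APPLICATION TO STOCHASTIC GAMES

Consider a finite zero-sum stochastic game [25] with $n+1\ge2$ actions in total. Each action $a$ belongs to one state, and has a reward $r_a$ and transition probabilities $p(s\mid a)$.

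For $u\in\mathbb R^{n+1}$, define $\operatorname{val}_s(u)$ as follows. In a turn-based game, it is the maximum or the minimum of $u_a$ over the actions of $s$, according to the owner of $s$. With simultaneous moves, an action is a pair of choices, and $\operatorname{val}_s(u)$ is the value of the corresponding matrix game.

For $0<\gamma\le1$, put

$$(Tu)_a=r_a+\gamma\sum_sp(s\mid a)\operatorname{val}_s(u).$$

We add independent $N(0,\sigma^2)$ variables $b_a$ to the rewards, leave the transitions unchanged, and consider

$$\bar u=T\bar u+b\quad\text{modulo constant vectors}. \tag{17}$$

For $\gamma<1$, its solution is the vector of optimal action values, up to a constant. For $\gamma=1$, it is the ergodic equation of the mean payoff game. In both cases, playing optimally in each $\operatorname{val}_s(\bar u)$ gives optimal stationary strategies. Write $\operatorname{sp}(u)=\max_au_a-\min_au_a$.

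**Theorem 6.1:** *Let $\sigma\le1\le R$ and $\delta\le1/2$. Put $t=n^4R/(\sigma\delta)$ and $M=nR/(\sigma\delta)$. With probability at least $1-\delta$, either* (17) *has no solution with $\operatorname{sp}(\bar u)\le R$, or its solution is unique modulo constants and the iteration*

$$u^0=0,\qquad u^{k+1}=\tfrac12(u^k+Tu^k+b)$$

*has the following properties.*

(i) *For every $\varepsilon\le R/2$, we have $\operatorname{sp}(u^k-\bar u)\le\varepsilon$ whenever $k\ge Ct^2\log(R/\varepsilon)$.*

(ii) *If the game is turn-based, the strategies that are greedy for $u^k$ are exactly optimal in the perturbed game whenever $k\ge Ct^2n\log M$.*

*Proof.* The operator $T$ preserves order, and $T(u+c\mathbf 1)=Tu+\gamma c\mathbf 1$. It therefore acts on the $n$-dimensional quotient by the constants, where it is nonexpansive in the norm $\operatorname{sp}$. The Euclidean quotient norm is at most $\frac12\sqrt{n+1}\operatorname{sp}\le\sqrt n\operatorname{sp}$. By Section 3.4, Corollary 3.1 applies and gives uniqueness and (i) with risk $\delta/3$.

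For (ii), fix an action $a_0$ and use the coordinates $u_a-u_{a_0}$, in which $\operatorname{sp}$ satisfies (12). By (11), we have $\sigma'\ge\delta\sigma/3$ outside an event of probability $\delta/3$. Conditionally on such a $\sigma'$, apply Lemma 4.1 to the hyperplanes $u_a=u_{a'}$, of which there are at most $n^2$.

With risk $\delta/3$, the solution is at distance greater than $d$ from all of them, where $\log(1/d)=O(n\log M)$. Once $\operatorname{sp}(u^k-\bar u)\le d$, the coordinates of $u^k$ and of $\bar u$ are in the same order. Their greedy strategies then coincide. ∎

**Remark 6.1:** Suppose that one player can force the passage from any state to any other in expected time at most $D$. This includes Markov decision processes of diameter $D$. Then $R$ can be chosen independently of $\gamma$.

Indeed, suppose by symmetry that this player is the maximizer, and shift the perturbed rewards into $[0,\omega]$, where $\omega=\operatorname{sp}(r+b)$. For $\gamma<1$, the state values satisfy

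$$v(s)\ge v(s')-(1-\gamma)D\,v(s')\ge v(s')-D\omega.$$

Hence $\operatorname{sp}(\bar u)\le(D+1)\omega$. A limit gives a solution with the same bound for $\gamma=1$.

The bounds of Theorem 6.1 involve neither the length of the data nor the factor $1/(1-\gamma)$ that appears in [15]. The smoothed results of [4] and [19] need no bound on the span, but require deterministic transitions. Neither their results nor ours contain the other.

## CONCLUSIONS

For a randomly perturbed nonexpansive equation with a solution of norm at most $R$, we have obtained the following, outside an event of probability $\delta$.

- In every norm, the condition number is $O(n^4R/(\sigma\delta))$, independently of the contraction factor.
- Simple averaging converges linearly at a polynomial rate. This covers stochastic games with polynomially bounded relative values.
- In normalized coordinates, a stabilized Newton method converges superlinearly with no smoothness hypothesis, and solves polyhedral problems exactly. Its leading constants can be taken arbitrarily close to the optimal value $2$.

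We have not determined the best power of $n$. When the solution itself has size of order $1/\rho$, the bound on the condition number does not improve the classical one.

## APPENDIX

We prove Lemma 4.2. The underlying principle is that a Lipschitz map is nearly affine at most scales around most points. It goes back to Dorronsoro [10]. We need a version whose constants are polynomial in $n$.

### A.1 Affine Approximation.

By (12), $F$ is $2n$-Lipschitz for $|\cdot|$. The *cells of level $\nu$* are the half-open cubes of the grid $s_\nu\mathbb Z^n$. These grids are nested and partition $\mathcal U$. Let $D_\nu(z)$ be the mean of $F'$ over the cell of level $\nu$ that contains $z$.

Fix $\nu\ge\nu_0$, and write $q=q_\nu$ and $r_j=s_\nu q^{1-j}$. Since $\alpha\ge1/4$, $m\ge10$ and $q_\nu\le q_{\nu-1}^2$, we have

$$q\ge3nH,\qquad q^4r_0\le s_{\nu-1}\le1. \tag{18}$$

Let $P(z)$ and $P'(z)$ be the cells of $z$ of levels $\nu-1$ and $\nu+2$. Call $z$ *inner* if $P'(z)+(n+2)r_0U\subset P(z)$. By (18), the points that are not inner form a fraction at most $8n^2q^{-4}$ of each cell of level $\nu-1$.

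Put $g_\nu=|D_{\nu+3}-D_{\nu-1}|$, and define

$$e(z,h)=F(z+h)-F(z)-D_{\nu-1}(z)h,\qquad\bar e(z,h)=\int_0^1\operatorname*{mean}_{P'(z)+sh}g_\nu\;ds.$$

If $z$ is inner, $0\le j\le m+1$ and $|h|\le(n+2)r_j$, then

$$|e(z,h)|\le3nr_j\big(\bar e(z,h)+10n^2q^{-m}\big). \tag{19}$$

To see this, note first that $e(z,h)$ differs from the mean of $e(\cdot,h)$ over $P'(z)$ by at most $4ns_{\nu+2}\le4nr_jq^{-m}$. That mean equals

$$\int_0^1\operatorname*{mean}_{P'(z)+sh}\big(F'-D_{\nu-1}\big)\,h\;ds.$$

The function $F'-D_{\nu+3}$ is bounded by $4n$ and has mean zero on each cell of level $\nu+3$. The cells of that level contained in $P'(z)+sh$ cover all but a fraction $2nq^{-m}$ of it. So replacing $F'$ by $D_{\nu+3}$ changes the inner mean by at most $8n^2q^{-m}$. This proves (19).

Set $\eta=1/(10n^2Hq)$, and call $h$ *bad for $z$* if $\bar e(z,h)>\eta/(6n)$. By (18), $10n^2q^{-m}\le\eta/(6n)$. So, under the conditions of (19),

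$$h\text{ is not bad}\quad\Longrightarrow\quad|e(z,h)|\le\eta r_j. \tag{20}$$

### A.2 One Iteration.

Assume $G$, put $z=\bar x$, and suppose that $z$ is inner. By (15) and (18), $|x^\nu-z|\le r_0$.

Write $D=D_{\nu-1}(z)$. Let $h^*$ minimize $|Dh|$ on $|h|=r_0$, with a choice that depends only on $P(z)$. Suppose that none of the vectors

$$h^*,\qquad w-z,\qquad w+r_0e_i-z\quad(1\le i\le n)$$

is bad. By (14) and (20), $|Dh^*|\ge(1/H-\eta)r_0$. Also $|A-D|\le2n\eta$. Hence $A$ is invertible and $|A^{-1}|\le2H$.

If $|y^j-z|\le r_j$ and $h=w^j-z$ is not bad, then $|h|\le(n+1)r_j$ and

$$|y^{j+1}-z|=\big|A^{-1}\big((A-D)h-e(z,h)\big)\big|\le2H(4n^2+1)\eta r_j\le r_{j+1}.$$

If no bad vector occurs, we obtain $|f(y^{m+2})|\le2nr_{m+2}\le s_{\nu+1}$, and Step 4 is not reached.

Let $\pi_j(z)$ be the fraction of $(n+2)r_jU$ that is bad for $z$. Each random vector of Step 1 is uniform on a cube of radius $nr_0$ inside $(n+2)r_0U$. Given the earlier draws, and if no bad vector has occurred, $w^j-z$ is uniform on a cube of radius $nr_j$ inside $(n+2)r_jU$. In both cases the ratio of volumes is $(1+2/n)^n<8$.

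Given $b$ and the preceding iterations, the probability of reaching Step 4 is therefore at most $Y_\nu(\bar x)$. Here $Y_\nu=1$ at points that are not inner, and at inner points

$$Y_\nu=\min\Big\{1,\ \mathbf 1_{\{h^*\text{ bad}\}}+8(n+1)\pi_0+8\sum_{j=0}^{m+1}\pi_j\Big\}.$$

The function $Y_\nu$ does not depend on $b$, and is constant on the cells of level $\nu+2$. Put $Y_\nu=0$ for $\nu<\nu_0$, and $W_k=\sum_{\nu\le k}Y_\nu$.

### A.3 Summation over the Scales.

Give $\mathcal U$ the uniform probability. Let $\mathbb E_i$ denote conditional expectation with respect to the cells of level $i$.

For a cell $P$ of level $\nu-1$ and a fixed $h$ with $|h|\le(n+2)r_0$, Jensen's inequality gives

$$\int_{\{z\in P\text{ inner}\}}\bar e(z,h)^2\,dz\le\int_Pg_\nu^2.$$

This applies to $h^*$ as well, since $h^*$ is constant on $P$. By Chebyshev's inequality,

$$\mathbb E_{\nu-1}Y_\nu\le8n^2q_\nu^{-4}+Cmn^6H^2q_\nu^2\;\mathbb E_{\nu-1}g_\nu^2.$$

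The matrices $D_\nu$ form a martingale whose squared Frobenius norm is at most $4n^3$. Its increments are orthogonal, and each enters at most four of the differences $D_{\nu+3}-D_{\nu-1}$. The square of $|\cdot|$ is at most $n$ times the squared Frobenius norm. Hence $\sum_{\nu>i}\mathbb E_ig_\nu^2\le16n^4$.

Also $\sum_{1\le\nu\le k}q_\nu^{-4}\le\log(k+1)\le q_k^2$. So, for all $i\ge0$,

$$3+\sum_{i<\nu\le k}\mathbb E_iY_\nu\le\Lambda_k:=Cmn^{10}H^2q_k^2. \tag{21}$$

We now use the standard energy argument [12]. For an integer $p\ge1$,

$$W_k^p\le p!\sum_{\nu_1\le\dots\le\nu_p\le k}Y_{\nu_1}\cdots Y_{\nu_p}.$$

Condition on the cells of level $\nu_{p-1}+2$. The first $p-1$ factors are then fixed, and by (21) the sum over $\nu_p$ has conditional mean at most $\Lambda_k$. By induction, $\mathbb EW_k^p\le p!\,\Lambda_k^p$. Therefore

$$\mathbb E\exp\big(W_k/(2\Lambda_k)\big)\le2.$$

Put $\ell_k=\log(8\Gamma(k+1)^2/\delta)$. By Lemma 4.1,

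$$\mathbb P\big(G\text{ and }W_k(\bar x)>2\Lambda_k\ell_k\big)\le2\Gamma e^{-\ell_k}=\frac\delta{4(k+1)^2}.$$

Let $Z_k$ be the number of iterations with $\nu_0\le\nu\le k$ that reach Step 4. On $G$, Section A.2 gives

$$\mathbb E(2^{Z_k}\mid b)\le\prod_{\nu\le k}\big(1+Y_\nu(\bar x)\big)\le e^{W_k(\bar x)}.$$

Consequently

$$\mathbb P\big(G\text{ and }Z_k>2W_k(\bar x)+2\ell_k\big)\le e^{-\ell_k}\le\frac\delta{4(k+1)^2}.$$

The two exceptional probabilities, summed over $k\ge1$, total less than $\delta/2$. On the rest of $G$, for every $k\ge1$,

$$Z_k\le(4\Lambda_k+2)\ell_k\le(mM)^Ck^{2\alpha}\log(k+1).\qquad∎$$

## REFERENCES

[1] Akian, M., Gaubert, S., Hochart, A.: Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information. *J. Math. Anal. Appl.*, Vol. 457, 2018.

[2] Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, Vol. 230, 1999.

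[3] Anagnostides, I., Sandholm, T.: Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636, 2024.

[4] Asadi, A., Chatterjee, K., Luo, R.: Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.

[5] Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[6] Chen, X., Li, Y., Yannakakis, M.: Computing a fixed point of contraction maps in polynomial queries. *Proc. STOC*, 2024.

[7] Christ, M., Yannakakis, M.: The smoothed complexity of policy iteration for Markov decision processes. *Proc. STOC*, 2023.

[8] Cominetti, R., Soto, J. A., Vaisman, J.: On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.*, Vol. 199, 2014.

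[9] Daskalakis, C., Farina, G., Zhang, B. H.: Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.

[10] Dorronsoro, J. R.: A characterization of potential spaces. *Proc. Amer. Math. Soc.*, Vol. 95, 1985.

[11] Evans, L. C., Gariepy, R. F.: *Measure Theory and Fine Properties of Functions* (CRC Press, Boca Raton, 1992).

[12] Garsia, A. M.: *Martingale Inequalities* (Benjamin, Reading, 1973).

[13] González, R. L. V., Tidball, M. M.: Fast solution of general nonlinear fixed point problems. *Rapport de Recherche*, INRIA, 1990.

[14] Hajłasz, P.: Sobolev spaces on an arbitrary metric space. *Potential Analysis*, Vol. 5, 1996.

[15] Hansen, T. D., Miltersen, P. B., Zwick, U.: Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J. ACM*, Vol. 60, 2013.

[16] Haslebacher, S., Lill, J., Schnider, P., Weber, S.: Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089, 2025.

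[17] Huang, Z., Khachiyan, L., Sikorski, K.: Approximating fixed points of weakly contracting mappings. *J. Complexity*, Vol. 15, 1999.

[18] Loff, B., Skomra, M.: Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.

[19] Loff, B., Skomra, M.: Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.

[20] Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. Preprint, arXiv:2612.20066, 2026.

[21] Qi, L., Sun, J.: A nonsmooth version of Newton's method. *Mathematical Programming*, Vol. 58, 1993.

[22] Rehder, W.: On the volume of unions of translates of a convex set. *Amer. Math. Monthly*, Vol. 87, 1980.

[23] Rockafellar, R. T.: Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, Vol. 14, 1976.

[24] Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.*, Vol. 27, 2017.

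[25] Shapley, L. S.: Stochastic games. *Proc. Nat. Acad. Sci. USA*, Vol. 39, 1953.

[26] Soleymani, A., Farina, G.: A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

[27] Spielman, D. A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, Vol. 51, 2004.
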